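# A sampling theorem for identifying generic linear systems of large order from irregularly measured inputs and outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which patterns of missing input and output samples determine an unknown linear time-invariant system. We answer this for noise-free data and generic systems whose order is large compared with the number of channels and the largest local shortage of samples. For example, let the system have $m$ inputs, $q$ channels in total and order $n\ge 24q^2$, and let channel $i$ be measured once every $P_i$ steps. Then almost every sufficiently long trajectory determines the system if and only if $\sum_i 1/P_i>m$ and $\gcd(P_1,\dots,P_q)=1$. The general theorem also covers non-periodic patterns, and its quadratic requirement on the order cannot be lowered beyond a constant factor. For periodic patterns and every order, we give a linear-algebra algorithm that certifies its own output. With persistently exciting inputs, it recovers a generic system whenever any method can.

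## I. Introduction

Data-driven control rests on the fact that one sufficiently rich trajectory of a controllable linear time-invariant (LTI) system describes all of its trajectories. This is the fundamental lemma [1]. The lemma and its extension to several data sets [2] need stretches of complete samples. Networked and multirate sensors may never deliver even one.

Alsalti, Markovsky, Lopez and Müller [3], building on [4], treat missing data by collecting annihilators from complete submatrices of a Hankel matrix until these form a kernel representation. They guarantee success for one pattern, in which all inputs are known and the output is lost once every $\ell+1$ steps, where $\ell$ is the lag. They leave missing inputs and other patterns open.

Further results on periodically missing outputs [5], [6] and on multirate identification [7], [8] use an input that is known at all times, either because it is measured or because it is held. Coprime periods already appear in [7]. Optimization methods such as [9] allow missing inputs but do not characterize the patterns that work. Results on mixed-frequency autoregressions [10] rely on the statistics of a white driving noise.

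For a *known* system, rate conditions for recovering the signals are classical in sampling theory [11] and erasure decoding [12]. Identification is a different problem. Just above $m$ samples per step, the data may reveal only one independent annihilator, whereas a kernel representation needs one per output. We show that the system can nevertheless be determined.

Our contributions, all for noise-free data, are the following.

1. For generic systems satisfying the order bound (5), we characterize the patterns that identify the system from every starting time (Theorem 3). The sample count must exceed $m$ per step by an unbounded total, every channel must keep being measured, and an arithmetic aliasing must be absent. Periodic and multirate criteria follow (Corollary 1).
2. For periodic patterns and every order, we give an algorithm whose output is always correct when its rank tests pass. For a generic system and a persistently exciting input, the tests fail only if no experiment with this pattern determines the system (Theorem 4).
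3. We exhibit patterns for which identification is possible but collecting annihilators cannot succeed. We also show that an order bound is necessary (Section VI).

The algorithm solves linear equations for short trajectories. This idea is used to reconstruct punctured convolutional codes [13], [14]. What we add is the proof of when the solution is the true system, and of the impossibility of identification otherwise.

Section II contains preliminaries. Section III formulates the problem and reduces it to a linear one. Sections IV and V treat arbitrary and periodic patterns. Section VI gives examples and Section VII concludes. The main technical proof is in the Appendix.

## II. Preliminaries

Intervals are intervals of integers, $\mathbb N=\{0,1,\dots\}$, and $(\sigma w)(t)=w(t+1)$. Fix $m,p,n\ge1$ and $q=m+p$. The model class $\mathscr L$ consists of the behaviors $\mathscr B\subset(\mathbb R^q)^{\mathbb N}$ with a representation
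$$\sigma x=Ax+Bu,\qquad y=Cx+Du,\qquad w=\Pi\,\mathrm{col}(u,y),\tag{1}$$
with $m$ inputs, at most $n$ states and any permutation matrix $\Pi$. Members of $\mathscr L$ need not be controllable. Each is determined by its restrictions $\mathscr B|_L$ to $[0,L-1]$, $L\ge1$.

A *pattern* is a set $\Omega\subset\mathbb N\times[1,q]$, where $(t,i)\in\Omega$ means that $w_i(t)$ is measured. We write $\Omega_I$ for its samples with time in $I$, and call $\Omega_{[t,\infty)}$ a *tail*. For a finite pattern $X$, let $\mathscr B|_X=\{w|_X:w\in\mathscr B\}$. Define
$$f(t)=|\Omega_{[0,t-1]}|-mt,\qquad \gcd\Omega=\gcd\{t-t':(t,i),(t',i)\in\Omega\text{ for some }i\}.$$
The pattern has *deficit at most $\delta\in\mathbb N$* if $|\Omega_I|\ge m|I|-\delta$ for every interval $I$. Equivalently, $f$ never drops by more than $\delta$. For a pattern given on $[0,T-1]$, only subintervals of $[0,T-1]$ are considered.

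Call $X$ *sparse* if $|X_I|\le m|I|+n$ for every interval $I$. Let $\rho(X)$ be the largest size of a sparse subset of a finite pattern $X$.

Let $G\in\mathbb R^{q\times(n+m)}$ have entries $g_i(k)$, $k\in[0,n+m-1]$, and put $g_i(k)=0$ for other $k$. Let $\mathscr B_G$ consist of the sequences
$$w_i(t)=\sum_{j\ge0}g_i(j-mt)\,\xi(j),\qquad \xi\in\mathbb R^{\mathbb N}.\tag{2}$$
We write (2) as $w=S\xi$, and $S_X$ for the rows of $S$ indexed by $X$. Translating $X$ in time does not change $\mathscr B_G|_X$.

**Definition 1.** A system is *generic of order $n$* if it equals $\mathscr B_G$ for some $G$ whose entries are algebraically independent over $\mathbb Q$.

**Lemma 1.** *Generic systems belong to $\mathscr L$ and have a controllable representation (1). For Lebesgue-almost every $(A,B,C,D)$ with $n$ states, the system (1) is generic.*

*Proof.* Put $x(t)=\xi_{[mt,mt+n-1]}$ and $e(t)=\xi_{[mt+n,mt+n+m-1]}$. Then $w=G\,\mathrm{col}(x,e)$, and $\sigma x$ consists of the last $n$ entries of $\mathrm{col}(x,e)$. This is the Brunovský form whose controllability indices differ by at most one. If the upper right $m\times m$ block of $G$ is invertible, eliminating $e$ gives a controllable representation (1) with $\Pi=I$.

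Adding a change of state coordinates gives a smooth map $\Psi$ from pairs ($G$, coordinate change) to $(A,B,C,D)$. Almost every $(A,B)$ has the indices above, so the image of $\Psi$ has full measure by [15]. By Sard's theorem almost every value is regular, and near a regular point $\Psi$ is a projection in suitable coordinates. The non-generic $G$ form a null set. Fubini's theorem therefore shows that almost every fiber contains a generic $G$. Other $\Pi$ only permute the rows of $G$. ∎

The next two lemmas are versions of known superregularity and erasure-decoding facts (cf. [12], [16]). We prove them in the form needed here.

**Lemma 2.** *Let $E$ be a finite interval. Let $g_i(k)$, $k\in E$, be algebraically independent over $\mathbb Q$ in some field, and let $g_i(k)=0$ for $k\notin E$. Take distinct rows $(t_a,i_a)$ with $t_1\le\dots\le t_r$, and columns $j_1<\dots<j_r$. If $j_a-mt_a\in E$ for all $a$, then $\det[g_{i_a}(j_b-mt_a)]_{a,b}\ne0$.*

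*Proof.* Order rows of equal time by channel, so that $c_a=mt_a+i_a/(q+1)$ is strictly increasing. It suffices to find one substitution with nonzero determinant. Take $g_i(k)=\lambda^{(k-i/(q+1))^2}$ on $E$. A permutation $\pi$ contributes either zero or $\pm\lambda^{\sum_a(j_{\pi(a)}-c_a)^2}$. The identity contributes a nonzero term. By the rearrangement inequality it alone has the smallest exponent, so it dominates as $\lambda\downarrow0$. ∎

**Lemma 3.** *Let $\mathscr B=\mathscr B_G$ be generic and let $X$ be a finite pattern.*

*(a) $\dim\mathscr B'|_X\le\rho(X)=\dim\mathscr B|_X$ for every $\mathscr B'\in\mathscr L$.*

*(b) Suppose that $X$ is a pattern on $[0,T-1]$ with deficit at most $n$, and that*
$$0\le f(t)\le f(T)\quad(0\le t\le T),\qquad f(T)\ge n.\tag{3}$$
*Then $S_X$ has full column rank on the columns $[0,mT+n-1]$. This holds for algebraically independent entries in any field.*

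*Proof.* (a) On an interval $I$, a trajectory is a linear function of one state and $m|I|$ inputs. Hence every set of linearly independent coordinates on $\mathscr B'$ is sparse.

Conversely, list a sparse set chronologically and put $j_1=mt_1$, $j_a=\max\{j_{a-1}+1,mt_a\}$. Then $j_a=mt_b+a-b$ for some $b\le a$. Sparsity gives $a-b+1\le m(t_a-t_b+1)+n$. So $0\le j_a-mt_a\le n+m-1$, and the rows are independent by Lemma 2.

(b) Let $n_t$ be the number of samples at time $t$. Put $c(0)=0$ and $c(t+1)=\min\{c(t)+n_t-m,\,n\}$. By induction,
$$c(t)=\min\Big\{f(t),\ n+f(t)-\max_{t'\le t}f(t')\Big\}.$$
Thus $0\le c(t)\le n$ and $c(T)=n$. At time $t$, keep $c(t+1)-c(t)+m\in[0,n_t]$ samples and assign to them the columns $mt+c(t),\dots,m(t+1)+c(t+1)-1$. Every column is used once, in increasing order, and Lemma 2 applies. ∎

In particular, the sparse sets are the independent row sets of $S$, so $\rho(X)$ can be computed greedily.

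## III. Image representations from missing data

### A. Problem formulation

**Definition 2.** A pattern $\Omega$ *identifies* $\mathscr B$ if, for some $T$ and almost every $w\in\mathscr B|_T$, no other member of $\mathscr L$ has a trajectory that agrees with $w$ on $\Omega_{[0,T-1]}$. It *hides* $\mathscr B$ if some $\mathscr B'\in\mathscr L$, $\mathscr B'\neq\mathscr B$, satisfies $\mathscr B'|_X=\mathscr B|_X$ for all finite $X\subset\Omega$.

A hidden system cannot be determined by any number of experiments with that pattern. Unmeasured inputs are unknown, and are not assumed to be held or to follow a known distribution. We first illustrate the approach.

**Example 1.** Let $\sigma x=2x+u$, $y_1=x+u$ and $y_2=x-u$. Measure $u$ at $t\equiv0,1 \pmod 3$ and both outputs at $t\equiv2\pmod 3$. Input and output are never measured together. The eight samples in $[0,5]$ satisfy just one relation,
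$$y_1(5)+y_2(5)=12y_1(2)+4y_2(2)+4u(3)+2u(4).$$
This is not a kernel representation, since there are two outputs.

Look instead for a sequence $v$ that is supported on two consecutive instants and satisfies all shifts of this relation. Writing $v(s)=(u_s,a_s,b_s)$ gives
$$a_0+b_0=0,\quad a_1+b_1=2u_0,\quad 2u_0+u_1=0,\quad 3a_0+b_0+u_1=0,\quad 3a_1+b_1=0.$$
Up to scale, the only solution is $v(0)=(1,1,-1)$, $v(1)=(-2,-1,3)$. It is a true trajectory from rest to rest, and its shifts span every $\mathscr B|_L$.

### B. Pulses and apparent pulses

Put
$$\nu=\lceil n/m\rceil+1,\qquad J_0=[n,m\nu-1],\qquad h_0=|J_0|=m\nu-n\in[m,2m-1].$$
For $v\in(\mathbb R^q)^\nu$ and $\tau\in\mathbb Z$, define $v^\tau$ on $\mathbb N$ by $v^\tau(t)=v(t-\tau)$ if $0\le t-\tau<\nu$, and $v^\tau(t)=0$ otherwise. The spaces of *pulses* and *apparent pulses* are
$$\mathcal P(\mathscr B)=\{v:v^\tau\in\mathscr B\text{ for all }\tau\},$$
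$$\mathcal P_\Omega(\mathscr B)=\{v:v^\tau|_X\in\mathscr B|_X\text{ for all }\tau\text{ and all finite }X\subset\Omega\}.$$
Clearly $\mathcal P(\mathscr B)\subset\mathcal P_\Omega(\mathscr B)$.

**Lemma 4.** *Let $\mathscr B=\mathscr B_G$ be generic.*

*(a) $\dim\mathcal P(\mathscr B')\ge h_0$ for every $\mathscr B'\in\mathscr L$.*

*(b) $\mathcal P(\mathscr B)$ has dimension $h_0$ and consists of the vectors*
$$v_i(s)=\sum_{j\in J_0}g_i(j-ms)\,\zeta(j),\qquad \zeta\in\mathbb R^{J_0}.\tag{4}$$
*Their shifts span $\mathscr B|_L$, which has dimension $mL+n$ for $L\ge n$.*

*(c) If $\mathcal P_\Omega(\mathscr B)\ne\mathcal P(\mathscr B)$, then $\Omega$ hides $\mathscr B$.*

*(d) If $X$ is finite and $\mathcal P_X(\mathscr B)=\mathcal P(\mathscr B)$, then $\mathscr B$ is the only $\mathscr B'\in\mathscr L$ with $\mathscr B|_X\subset\mathscr B'|_X$.*

*Proof.* (a) The inputs that steer $x(0)=0$ to $x(\nu)=0$ form a space of dimension at least $m\nu-n$. Distinct such inputs give distinct pulses.

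(b) A sequence $\xi$ supported on $m\tau+J_0$ produces a trajectory supported on $[\tau,\tau+\nu-1]$, so the vectors (4) are pulses. Lemma 3(b) applies to complete data on any $L\ge n$ consecutive instants. Hence $S$ is injective and $\dim\mathscr B|_L=mL+n$. It also shows that $v^\tau=S\xi$ with $\tau\ge n$ forces $\xi(j)=0$ for $j<m\tau+n$ and for $j\ge m(\tau+\nu)$. So every pulse has the form (4), with $\zeta$ unique. Since $h_0\ge m$, the sets $m\tau+J_0$ cover $\mathbb N$, and every column of $S$ is a shifted pulse.

(c) Take $v\in\mathcal P_\Omega(\mathscr B)\setminus\mathcal P(\mathscr B)$. Form $G_\lambda$ by adding $\lambda v_i(s)$ to $g_i(m(\nu-1-s))$ for all $s$ and $i$. These indices lie in $[0,n+m-1]$. The effect on $S$ is to add $\lambda v^\tau$ to column $m(\tau+\nu-1)$, for every $\tau>-\nu$. Hence $\mathscr B_{G_\lambda}|_X\subset\mathscr B|_X$ for all finite $X\subset\Omega$.

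For all but countably many $\lambda$, every nonzero minor of $S$ stays nonzero. Then the inclusions are equalities and $\mathscr B_{G_\lambda}\in\mathscr L$. If $\lambda\ne0$, then $\mathscr B_{G_\lambda}\ne\mathscr B$, since otherwise $v$ would be a pulse.

(d) Lemma 3(a) gives $\mathscr B'|_X=\mathscr B|_X$. Hence $\mathcal P(\mathscr B')\subset\mathcal P_X(\mathscr B)=\mathcal P(\mathscr B)$, with equality by (a) and (b). So $\mathscr B|_L\subset\mathscr B'|_L$. For $L\ge n$ the dimensions force equality. ∎

## IV. Identifiability from arbitrary patterns

By Lemma 4, we must decide when every apparent pulse is a true one. We do so under the bound
$$n\ \ge\ 10q^2+14q\delta/m.\tag{5}$$

**Definition 3.** Let $X$ be a pattern on $[0,T-1]$ that has deficit at most $\delta$ and satisfies (3). Put
$$\tau_1=\min\{t:f(t)\ge n\},\qquad \tau_2=\max\{t\le T:f(t)\le f(T)-n\}-\nu.$$
The *core* of $X$ is $X_{[\tau_1+\nu-1,\tau_2]}$. If the core contains a sample of every channel and has gcd $1$, we call $X$ and its time translates *resolving windows*.

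**Theorem 1.** *Let $\mathscr B$ be generic of order $n$, let (5) hold, and let $X$ be a resolving window. Then $\mathcal P_X(\mathscr B)=\mathcal P(\mathscr B)$.*

*Proof.* See the Appendix. ∎

Theorem 1 concerns the whole space $\mathscr B|_X$. A dimension count of a standard kind (cf. [17]) passes to a single trajectory, without requiring any window to repeat.

**Theorem 2.** *Let $\mathscr B$ be generic of order $n$, let (5) hold, and put $N=qn+mp$. Suppose that $\Omega$ contains resolving windows $X_0,\dots,X_N$, each starting at least $\nu$ steps after the previous one ends. Then $\Omega$ identifies $\mathscr B$, using only the data up to the end of $X_N$.*

*Proof.* The windows involve disjoint entries of $\xi$. Restriction therefore maps $\mathscr B|_T$ linearly onto $\mathcal Z=\prod_k\mathscr B|_{X_k}$, where $T-1$ is the end of $X_N$.

Observable canonical forms cover $\mathscr L$ by finitely many polynomial families $\mathscr B_\theta$. Each has at most $N$ parameters: $np$ for $(A,C)$, $nm$ for $B$ and $pm$ for $D$. For one family, consider the pairs $(\theta,z)$ with $z\in\mathcal Z$ such that, for all $k$,
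$$\mathscr B|_{X_k}\not\subset\mathscr B_\theta|_{X_k},\qquad z_k\in\mathscr B_\theta|_{X_k}.$$
This set is semialgebraic. Its fiber over each $\theta$ has codimension at least $N+1$ in $\mathcal Z$. Its projection to $\mathcal Z$ thus has dimension less than $\dim\mathcal Z$ and is a null set. By Theorem 1 and Lemma 4(d), these finitely many projections contain all data consistent with a system other than $\mathscr B$. ∎

The following sampling theorem is the main result.

**Theorem 3.** *Let $\Omega$ have deficit at most $\delta$, and let $\mathscr B$ be generic of an order $n$ satisfying (5). Then every tail of $\Omega$ identifies $\mathscr B$ if and only if*

- **(C1)** *$|\Omega_{[0,T-1]}|-mT$ is unbounded as $T\to\infty$,*
- **(C2)** *every channel is measured infinitely often, and*
- **(C3)** *every tail of $\Omega$ has gcd $1$.*

*If one of these conditions fails, some tail of $\Omega$ hides $\mathscr B$.*

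*Proof. Sufficiency.* By Theorem 2, it is enough to find resolving windows that start arbitrarily late. Since $f$ is unbounded and drops by at most $\delta$, it tends to infinity. So there are arbitrarily late $t_0$ with $f(t)\ge f(t_0)$ for all $t\ge t_0$. Take such a $t_0$ as the time origin. This fixes $\tau_1$.

By (C2) and (C3), there is $t_1$ such that $\Omega_{[\tau_1+\nu-1,t_1]}$ meets every channel and has gcd $1$. Let $T$ be the first time with $f(T)\ge n+\max_{0\le t\le t_1+\nu}f(t)$. Then (3) holds and $\tau_2\ge t_1$. Thus $\Omega_{[0,T-1]}$ is a resolving window.

*Necessity.* By Lemma 4(c), it is enough to find an apparent pulse of some tail that is not a pulse. For $1\le s\le\nu-2$ and $j\in J_0$ we have $j-ms\in[0,n+m-1]$. So (4) and Lemma 2 give:

(∗) A nonzero pulse has fewer than $2m$ zeros among its entries $v_i(s)$ with $1\le s\le\nu-2$.

Note that (5) implies $\nu\ge6$.

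If (C1) fails, the integer sequence $f$ is bounded. It eventually stays between its lower and upper limits, which differ by at most $\delta\le n$. A tail is therefore sparse. By Lemma 3(a), every $v$ is an apparent pulse of that tail, while $h_0<q\nu$.

If (C2) fails, some tail omits a channel $i$. The vector whose only nonzero entry is $v_i(0)=1$ is an apparent pulse. By (∗) it is not a pulse.

If (C2) holds and (C3) fails, there are $d\ge2$ and a tail in which each channel $i$ is measured only at times $t\equiv t_i\pmod d$. Take a nonzero pulse $\bar v$. Put $v_i(s)=\bar v_i(s)$ if $s\equiv t_i+r\pmod d$, and $v_i(s)=0$ otherwise, choosing $r$ so that $v\ne0$. On the tail, $v^\tau$ agrees with $\bar v^\tau$ if $\tau\equiv-r\pmod d$, and vanishes otherwise. So $v$ is an apparent pulse. It has at least $q\lfloor(\nu-2)/2\rfloor\ge2m$ zeros in the range of (∗), so it is not a pulse. ∎

**Remark 1.** If at most $p$ entries of each $w(t)$ are missing, whether inputs or outputs, then $\delta=0$ and (5) reads $n\ge10q^2$. This includes the patterns suggested in the conclusions of [3].

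**Remark 2.** Since $\mathscr L$ contains all lower orders, an identified system is the unique least-order model with $m$ inputs that fits the data. By Lemma 3(b), the missing samples inside each resolving window are then determined too.

## V. Periodically missing inputs and outputs

**Corollary 1.** *Let $\mathscr B$ be generic of order $n$.*

*(a) Let $\Omega$ have period $P$ with $\kappa$ samples per period, and let $n\ge10q^2+14qP$. Then $\Omega$ identifies $\mathscr B$ if and only if $\kappa>mP$, every channel is measured, and $\gcd\Omega=1$.*

*(b) Let channel $i$ be measured exactly at the times $t\equiv t_i\pmod{P_i}$, and let $n\ge24q^2$. Then, whatever the offsets $t_i$, the pattern identifies $\mathscr B$ if and only if*
$$\sum_{i=1}^q\frac1{P_i}>m\qquad\text{and}\qquad\gcd(P_1,\dots,P_q)=1.$$

*In both cases, a pattern that violates the criterion hides $\mathscr B$.*

*Proof.* Suppose first that the average rate is at most $m$. Then $|\Omega_I|-m|I|$ is at most $mP$ in (a) and at most $q$ in (b). So $\Omega$ is sparse and hides $\mathscr B$, as in the proof of Theorem 3.

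If the rate exceeds $m$, then (C1) holds. The deficit is at most $mP$ in (a) and at most $q$ in (b), so (5) holds and Theorem 3 applies. By periodicity, a failure of (C2) or (C3) is a failure for $\Omega$ itself. The apparent pulses constructed above then work for all of $\Omega$. ∎

The bound in (b) does not depend on the periods. We now turn to computation and drop the bound on the order. Let $\Omega$ have period $P$ and put $W=\Omega_{[0,(n+1)P-1]}$.

> **Algorithm 1: Computing a non-parametric representation**
>
> **Input:** the measured samples of $w$, the integers $m,n$, and a horizon $L\ge n+1$.
>
> 1. Form the matrix $H$ with columns $(\sigma^{kP}w)|_W$, $k=0,1,\dots$, as far as the record allows. It has no missing entries. Test whether $\operatorname{rank}H=\rho(W)$.
> 2. Compute $Z$ with $\ker Z=\operatorname{im}H$, and a basis of
> $$V=\{v:\ Z\,v^\tau|_W=0\ \text{ for }-\nu<\tau<(n+1)P\}.$$
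> Test whether $\dim V=h_0$.
> 3. Form $M_L$ with columns $v^\tau|_{[0,L-1]}$, for $v$ in this basis and $-\nu<\tau<L$. Test whether $\operatorname{rank}M_L=mL+n$.
>
> **Output:** $M_L$, if all three tests pass.

The tests use only available data. All matrices have size polynomial in $n,q,P,L$ and the record length.

**Theorem 4.** *Let $\Omega$ have period $P$, and let $n\ge1$ be arbitrary.*

*(a) Let the data come from any $\mathscr B\in\mathscr L$, generic or not. If the tests pass, then $\operatorname{im}M_L=\mathscr B|_L$.*

*(b) Let $\mathscr B$ be generic of order $n$, and let the lifted input $k\mapsto u_{[kP,(k+1)P-1]}$ be persistently exciting of order $2n+1$. Then either the tests pass, or $\Omega$ hides $\mathscr B$.*

Here persistency of excitation of order $r$ means that the block Hankel matrix of depth $r$ has full row rank.

*Proof.* (a) We have $\operatorname{im}H\subset\mathscr B|_W$. The first test and Lemma 3(a) give equality, so $V=\mathcal P_W(\mathscr B)\supset\mathcal P(\mathscr B)$. The second test and Lemma 4(a) give $V=\mathcal P(\mathscr B)$. Hence $\operatorname{im}M_L\subset\mathscr B|_L$, and the third test gives equality.

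(b) We use the fundamental lemma in the following form [1], [2]. For a controllable system with $n$ states and an input that is persistently exciting of order $n+r$, the vectors $\mathrm{col}(x(k),u_{[k,k+r-1]})$ span the whole space. The lifted pair $(A^P,[A^{P-1}B\ \cdots\ B])$ is controllable. Taking $r=n+1$ yields $\operatorname{im}H=\mathscr B|_W$. So the first test passes and $V=\mathcal P_W(\mathscr B)$.

We claim that $V=\mathcal P_\Omega(\mathscr B)$. Let $\mathcal X_k$ be the space of states $x(kP)$ of trajectories whose samples in the first $k$ periods vanish. Then $\mathcal X_0=\mathbb R^n$, and $\mathcal X_{k+1}$ is obtained from $\mathcal X_k$ by a fixed inclusion-preserving map. The spaces therefore decrease, and $\mathcal X_k=\mathcal X_n$ for $k\ge n$.

Let $v\in V$ and $\tau\in\mathbb Z$. On any $n+1$ consecutive periods, the samples of $v^\tau$ are matched by a trajectory. Suppose that one trajectory matches them on periods $0,\dots,k-1$, with $k>n$, and take a second that matches them on periods $k-n,\dots,k$. Their states at time $kP$ differ by an element of $\mathcal X_n=\mathcal X_k$. So we can correct the first trajectory, without changing its samples before time $kP$, and join it to the second at that time. Induction on $k$ proves the claim.

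If $V=\mathcal P(\mathscr B)$, the remaining tests pass by Lemma 4(b). Otherwise $\Omega$ hides $\mathscr B$ by Lemma 4(c). ∎

Almost every input over $(mP+1)(2n+1)-1$ periods has the required excitation. This gives a fundamental lemma for missing inputs and outputs.

**Corollary 2.** *Let a generic $\mathscr B$ and a pattern of period $P$ satisfy the order bound and the criterion of Corollary 1(a) or (b). Consider a record of $(mP+1)(2n+1)-1$ periods. For every initial state, almost every input and every $L\ge n+1$, Algorithm 1 succeeds, and $\bar w\in\mathscr B|_L$ if and only if $\bar w=M_L\beta$ for some $\beta$.*

For comparison with kernel methods, let $\mathcal A$ be the set of rows $r(z)=\sum_t r_tz^t\in\mathbb R^{1\times q}[z]$ that satisfy $r(\sigma)\mathscr B=0$ and whose coefficients are supported on $\Omega$. It is a module over $\mathbb R[z^P]$.

**Lemma 5.** *Let $\mathscr B$ be generic of order $n$. If $\Omega$ has period $P$, $\kappa>mP$ samples per period and deficit at most $n$, then $\mathcal A$ has rank at most $\kappa-mP$.*

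*Proof.* On $[0,kP]$, the function $f$ attains its minimum before time $P$ and its maximum after time $(k-1)P$. For large $k$, Lemma 3(b) applies between these two times. The restriction of $\mathscr B$ to $\Omega_{[0,kP-1]}$ thus has dimension at least $mP(k-2)$. So the elements of $\mathcal A$ of degree less than $kP$ form a space of dimension at most $k(\kappa-mP)+2mP$. A module of rank $c$ would give dimension at least $ck-O(1)$. ∎

## VI. Examples

### A. One surplus sample per period

Let $m=1$ and $p=2$, and measure the three channels with periods $2,3,5$, in any assignment. There are $31$ samples in every $30$ steps. By Corollaries 1 and 2, Algorithm 1 recovers every generic system of order $n\ge216$ for almost every input. With periods $2,3,6$ the rate is exactly $1$, and these systems are hidden. With periods $2,2,2$ the rate is $3/2$, but they are hidden by aliasing.

The method of [3] collects annihilators whose supports are translates of subsets of $\Omega$. Under the assumptions of Lemma 5, these have rank at most $\kappa-mP$ over $\mathbb R(z)$, whereas a kernel representation has rank $p$. That method therefore fails for every record length if $\kappa-mP<p$. This is the case for the periods $2,3,5$.

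### B. The quadratic term in (5) is necessary

Let $P=q/m\ge2$ be an integer. Measure all channels at $t\equiv0\pmod P$, and channel 1 also at $t\equiv1\pmod P$. Then (C1)–(C3) hold, $\kappa=mP+1$, and the deficit is at most $p$.

Let $\mathscr B$ be generic of order $n\ge p$, and put $k=n-p+1$. The interval $[0,kP]$ contains $m(kP+1)+n+1$ samples. Hence $\mathcal A$ contains some $r\ne0$ of degree at most $kP$. By Lemma 5, every element of $\mathcal A$ is a rational multiple of $r$. So $v$ is an apparent pulse whenever $r(z)\sum_sv(s)z^{-s}=0$. These are at most $kP+\nu$ equations, and $\nu\ge n/m+1$ gives
$$\dim\mathcal P_\Omega(\mathscr B)-h_0\ \ge\ (p-1)\nu+n-kP\ \ge\ \frac{(p-1)(q+m)-n}{m}.$$
Thus $\mathscr B$ is hidden for $p\le n<(p-1)(q+m)$. For $q=2m$ this range extends to about $3q^2/4$, while the second term of (5) is at most $14q$.

### C. The order must grow with the deficit

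Let $p\ge2$ and $\nu\ge4$. Measure channel $q$ once per period, with no other sample at that instant or within $\nu-1$ steps of it. Measure the other channels at all remaining times. For a long period, (C1)–(C3) hold and the deficit is at most $2n+3m$.

Each sample of channel $q$ involves entries of $\xi$ that no other sample involves. The vector whose only nonzero entry is $v_q(0)=1$ is therefore an apparent pulse. By (∗) it is not a pulse, so generic systems are hidden. Hence any sufficient order bound must grow at least linearly in $\delta$.

## VII. Discussion and Conclusions

For generic systems satisfying (5), a surplus over $m$ samples per step serves to identify the system as well as to interpolate its trajectories. The only further obstructions are an unmeasured channel and arithmetic aliasing. For periodic patterns and generic systems of any order, Algorithm 1 decides identifiability from persistently exciting data and computes the behavior when it is identifiable.

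Several questions remain. We have not optimized the constants in (5), and we do not know whether its factor $q/m$ is needed. Below that bound, the criterion for periodic patterns is a rank test and not an arithmetic condition. For non-periodic patterns we prove uniqueness but give no efficient algorithm. Finally, the results concern exact data and do not bound the sensitivity to noise near the critical rate.

## Appendix: Proof of Theorem 1

Each shift of an apparent pulse is explained by its own latent sequence. We must show that these explanations are shifts of one another. A degeneration of $G$ confines them to a short interval. A counting argument then makes them periodic in the shift, and the gcd condition reduces the period to one.

**Step 0: Degeneration.** We may assume that $X$ starts at time 0. Put $\mathcal T=[\tau_1,\tau_2]$. Consider the following linear system in $v$ and in vectors $\xi_\tau$ indexed by $[0,mT+n-1]$:
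$$v^\tau|_X=S_X\xi_\tau\quad(\tau\in\mathcal T),\qquad \xi_{\tau_1}(m\tau_1+j)=0\quad(j\in J_0).\tag{6}$$
Every apparent pulse solves the first group of equations for suitable $\xi_\tau$. The pulse (4) does so with $\xi_\tau$ equal to $\zeta$ placed on $m\tau+J_0$. Subtracting such a solution achieves the second group. It therefore suffices to show that (6) has only the zero solution.

Let $\varepsilon$ be an indeterminate, and replace $g_i(k)$ by $\varepsilon^{\varphi(k)}g_i(k)$, where
$$\varphi(k)=\max\{0,\ k-(n-\delta),\ (\delta+m-1)-k\}.$$
The new entries lie in $\mathbb R(\varepsilon)$. They are algebraically independent over $\mathbb Q$, as one sees by setting $\varepsilon=1$. The minors of (6) are integer polynomials in the entries, so the rank of (6) is unchanged. From now on we work with the new system over $\mathbb R(\varepsilon)$, and write $\operatorname{ord}$ for the order of vanishing at $\varepsilon=0$.

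Suppose that there is a nonzero solution. If $(t,i)$ is in the core and $s\in[0,\nu-1]$, then $t-s\in\mathcal T$, so $v_i(s)$ is a linear combination of entries of $\xi_{t-s}$. The core meets every channel, so the $\xi_\tau$ are not all zero. Scale the solution so that the least order among all their entries is $0$, and put
$$a_\tau(j)=\xi_\tau(m\tau+j)\big|_{\varepsilon=0},$$
extended by zero to $j\in\mathbb Z$. The real sequences $a_\tau$ are not all zero, and $a_{\tau_1}$ vanishes on $J_0$.

**Step 1: Localization.** Define
$$b(\tau)=\max_{0\le t\le\tau}f(t)-f(\tau),\qquad b'(\tau)=f(\tau+\nu)-\min_{\tau+\nu\le t\le T}f(t).$$
Both lie in $[0,\delta]$, and $b(\tau_1)=b'(\tau_2)=0$. We claim that
$$\operatorname{supp}a_\tau\subset[\,n-b(\tau),\ m\nu-1+b'(\tau)\,]\qquad(\tau\in\mathcal T).\tag{7}$$

Let $t_0\le\tau$ be the last time with $b(t_0)=0$. Then $t_0\ge\tau_1$ and $f(t_0)\ge n$. Since $v^\tau$ vanishes before time $\tau$, Lemma 3(b) applied to $X_{[0,t_0-1]}$ gives $\xi_\tau(j)=0$ for $j<mt_0+n$. If $t_0=\tau$, this is the lower bound in (7).

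Otherwise, $b(t)=f(t_0)-f(t)$ for $t\in[t_0,\tau]$. The interval $[t_0,t-1]$ thus contains exactly $m(t-t_0)-b(t)$ samples. The samples in $[t_0,\tau-1]$ give homogeneous equations in the entries of $\xi_\tau$ indexed by
$$U=[mt_0+n,\ m\tau+n-b(\tau)-1]\quad\text{and}\quad U'=[m\tau+n-b(\tau),\ m\tau+n-1].$$
There are $|U|$ equations. Match them chronologically with $U$. The samples at time $t$ receive the columns from $mt+n-b(t)$ to $m(t+1)+n-b(t+1)-1$. Their offsets $j-mt$ lie in $E=[n-\delta,n+m-1]$.

Substitute $\eta(j)=\varepsilon^j\xi_\tau(j)$ and multiply equation $(t,i)$ by $\varepsilon^{mt+n-\delta}$. The coefficient of $\eta(j)$ becomes
$$\varepsilon^{\varphi(k)-k+n-\delta}\,g_i(k),\qquad k=j-mt.$$
Since $n\ge2\delta+m$, the exponent is zero for $k\in E$ and positive for $k<n-\delta$. By Lemma 2 for the interval $E$, the square block on $U$ is invertible at $\varepsilon=0$. Hence $\eta|_U$ is a linear function of $\eta|_{U'}$ with coefficients of nonnegative order. Every entry of $\eta|_{U'}$ has order at least $\min U'$. Therefore
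$$\operatorname{ord}\xi_\tau(j)\ \ge\ \min U'-j\ \ge\ 1\qquad(j\in U).$$
This proves the lower bound in (7).

For the upper bound, apply the reflection $t\mapsto T-1-t$, $j\mapsto mT+n-1-j$. It sends $k$ to $n+m-1-k$ and preserves $\varphi$. It replaces $f(t)$ by $f(T)-f(T-t)$, which preserves (3) and the deficit. It replaces the shift $\tau$ by $T-\tau-\nu$, and exchanges the roles of $(\tau_1,b)$ and $(\tau_2,b')$. The reflected lower bound is the upper bound in (7).

**Step 2: Comparing shifts.** By (7), every $a_\tau$ is supported on $J=[n-\delta,m\nu-1+\delta]$. Its size is $h=h_0+2\delta<2m+2\delta$. Put
$$Q=\{s\in\mathbb Z:h\le ms\le n-h\}\subset[0,\nu-1].$$
Then
$$m|Q|\ \ge\ n-5m-4\delta.\tag{8}$$
For $s\in Q$ and $j\in J$ we have $m+\delta\le j-ms<n-\delta$, so $\varphi(j-ms)=0$. Define the rows $\gamma_{s,i}=(g_i(j-ms))_{j\in J}$ for $s\in Q$. By Lemma 2, all square submatrices formed from these rows are nonsingular. Hence:

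(∗∗) A vector in $\mathbb R^J$ that has at most $r$ nonzero entries and is annihilated by $r$ distinct rows $\gamma_{s,i}$ is zero.

Suppose that $(t,i),(t+e,i)\in X$, that $\tau,\tau+e\in\mathcal T$, and that $s=t-\tau\in Q$. By (6), both $\gamma_{s,i}a_\tau$ and $\gamma_{s,i}a_{\tau+e}$ equal the value of $v_i(s)$ at $\varepsilon=0$. So
$$\gamma_{t-\tau,i}\,(a_\tau-a_{\tau+e})=0.\tag{9}$$

**Step 3: Periodicity.** The count in this step resembles the Johnson bound of coding theory. Put $K=\lfloor2q/m\rfloor$. The core is nonempty, so $|\mathcal T|\ge\nu>2K$.

Take a block $[c,c+2K]\subset\mathcal T$. The times $t$ with $t-\tau\in Q$ for every $\tau$ in the block form an interval $I\subset[0,T-1]$ of length $\Lambda=|Q|-2K$. It contains at least $m\Lambda-\delta$ samples.

Call $(t,i)\in X_I$ *isolated* if $(t+e,i)\notin X$ for all $e\in[1,K]$. Isolated samples of one channel are more than $K$ apart. Their total number is thus at most $q\Lambda/(K+1)+q\le m\Lambda/2+q$. By (8) and (5), the number of other samples in $I$ is at least
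$$\frac{m\Lambda}2-\delta-q\ \ge\ \frac{n-5m-6\delta-6q}{2}\ \ge\ 4q+\frac{4q\delta}{m}\ \ge\ Kh.$$
So there is one $e\in[1,K]$ such that $(t+e,i)\in X$ for at least $h$ samples $(t,i)\in X_I$. By (9) and (∗∗), $a_\tau=a_{\tau+e}$ whenever both indices lie in the block.

Every block of $2K+1$ consecutive shifts therefore has a period in $[1,K]$. Let $d$ be such a period of the first block. Suppose that $d$ is a period on $[\tau_1,\tau-1]$, where $\tau_1+2K<\tau\le\tau_2$, and let $e\le K$ be a period of the block $[\tau-2K,\tau]$. Then
$$a_\tau=a_{\tau-e}=a_{\tau-e-d}=a_{\tau-d}.$$
By induction, $d$ is a period on all of $\mathcal T$. Extend $\tau\mapsto a_\tau$ to $\mathbb Z$ with this period.

**Step 4: The period is one.** Since $f$ drops by at most $m$ per step, we have $b(\tau_1+r)\le mr$ and $b'(\tau_2-r)\le mr$. Each residue class modulo $d$ meets both $[\tau_1,\tau_1+d-1]$ and $[\tau_2-d+1,\tau_2]$. So (7) improves to
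$$\operatorname{supp}a_\tau\subset[\,n-m(d-1),\ m\nu-1+m(d-1)\,]\qquad(\tau\in\mathbb Z).\tag{10}$$
This interval has fewer than $2md$ elements. The same argument gives (10) for any period $d\in[1,K]$ of the extended sequence.

Let $(t,i)$ and $(t+e,i)$ belong to the core, and fix $\tau\in\mathbb Z$. By (8) and (5),
$$m|Q|\ \ge\ 8q^2\ \ge\ 2m^2d^2.$$
Hence at least $2md$ values $s\in Q$ satisfy $t-s\equiv\tau\pmod d$. For each of them, $t-s$ and $t+e-s$ lie in $\mathcal T$. So (9) and periodicity give $\gamma_{s,i}(a_\tau-a_{\tau+e})=0$. By (10) and (∗∗), $a_\tau=a_{\tau+e}$.

Every difference of two sampling times of one channel in the core is therefore a period. The periods form a subgroup of $\mathbb Z$ and the core has gcd $1$, so $a_\tau$ does not depend on $\tau$. By (10) with $d=1$, it is supported on $J_0$. But $a_{\tau_1}$ vanishes on $J_0$. Thus all $a_\tau$ are zero, contradicting Step 0. ∎
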